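\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The bias corrected distributed Hill estimator:\\
a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Zhou corrected the bias of the distributed Hill estimator and
showed that the corrected estimator has the same normal limit as its oracle
counterpart. We give a short proof of their theorem. We keep the size of the
bias as a random variable determined by the thresholds on the machines. This
variable cancels from the estimators, so only its order of magnitude is needed.
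One argument covers both fixed and growing numbers of exceedances per machine.
It rests on Potter's bounds, Markov's inequality and the central limit theorem
for i.i.d.\ variables, and it uses fewer assumptions than the original.
\end{abstract}

\section{Introduction}

Let $F$ be a heavy-tailed distribution function with \emph{extreme value index}
$\gamma>0$. In terms of the tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$,
this means that
$$
U(tx)/U(t)\to x^{\gamma}\qquad\text{as } t\to\infty,\ \text{for every } x>0.
$$
In \emph{distributed inference}, $N=mn$ independent observations from $F$ are
split among $m$ machines holding $n$ each, and a machine may report only a few
numbers. Write $M_j^{(1)}\ge\dots\ge M_j^{(n)}$ for the ordered observations on
machine $j$. Each of the statistics
$$
R_k^{(\alpha)}=\frac1{km}\sum_{j=1}^m\sum_{i=1}^k
\left(\log M_j^{(i)}-\log M_j^{(k+1)}\right)^{\alpha},\qquad \alpha=1,2,3,
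$$
requires one number per machine. The first is the distributed version of the
estimator of \citet{hill}, studied by \citet{clzA}. \citet{clzB} remove its
bias by adapting the correction of \citet{hmz} and the second order parameter
estimator of \citet{fgh}. Their main result, Theorem~2 there, is that the
corrected estimator has the \emph{oracle property}: its limit law is the one
obtained when all the data can be pooled. This holds even when $k$ is fixed.

Their proof centres the bias of $R_k^{(\alpha)}$ at a deterministic value
involving a ratio of gamma functions. The fluctuations about this value are
controlled by a refined Stirling expansion, expansions of four moments and
Lyapunov's theorem, separately for fixed and growing $k$. The proof also
computes the third order bias terms, and it imports a uniform third order
inequality and a lemma from \citet{clzA}. We know of no other proof. Related
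results concern the regime in which the bias is at most of the order of the
standard deviation, whereas here it may be much larger. This applies to the
process approximations of \citet{clzC}, which also need $k$ to grow faster than
$m$, and to the bias-reduced pooled estimators for fixed $m$ in
\citet[Corollary~2]{dps}.

We show that the deterministic centring can be omitted. Given the $m$
thresholds, the leading biases of the three statistics are fixed multiples of a
single random variable $b_k$. The estimator of the second order parameter is a
ratio from which $b_k$ divides out, and the estimator of $\gamma$ is a
difference from which it subtracts out. Hence we need neither the mean nor the
variance of $b_k$, nor any limit theorem for it. Crude bounds on its size are
enough.

Conditioning on the threshold goes back to \citet{renyi}. For a single sample,
central limit theorems with a random centring are due to \citet{cm} and
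\citet{segers}; see also \citet[Theorem~3.1]{kov}. Our contribution is to carry
a random centring through the whole bias correction, over arbitrarily many
machines. We also prove directly the one uniform bound that this requires.

Section~2 gives the conditions and defines $b_k$. Section~3 states the results,
and Section~4 discusses unequal sample sizes. The Appendix contains the proofs.

Limits of sequences are taken as $N\to\infty$. The letter $C$ denotes a finite
constant, independent of $N$, that may change from line to line.

\section{Bias Correction Methodology}

We work under the third order condition of \citet{clzB}. There are $\rho<0$,
$\tilde\rho\le0$ and functions $A,B$ tending to zero, each eventually positive
or eventually negative and, as usual, measurable, such that for every $x>0$,
\begin{equation}\label{third}
\lim_{t\to\infty}\frac1{B(t)}
\left\{\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}-\frac{x^\rho-1}{\rho}\right\}
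=H(x).
\end{equation}
Here
$H(x)=\tilde\rho^{-1}\{(x^{\rho+\tilde\rho}-1)/(\rho+\tilde\rho)-(x^\rho-1)/\rho\}$,
read as a limit if $\tilde\rho=0$. All bias terms beyond the leading one will
be bounded in terms of
$$
W(t)=A^2(t)+|A(t)B(t)|.
$$
Two sequences of positive integers are used. For estimating $\rho$ we take
$k_\rho$ with
\begin{equation}\label{krho}
k_\rho\to\infty,\quad \frac{k_\rho}{n}\to0,\quad
\sqrt{k_\rho m}\,|A(n/k_\rho)|\to\infty,\quad
\sqrt{k_\rho m}\,W(n/k_\rho)=O(1).
\end{equation}
For estimating $\gamma$ we take $k_n$, bounded or not, with
\begin{equation}\label{kn}
k_nm\to\infty,\qquad k_n/k_\rho\to0.
\end{equation}

We may assume that the observations are $U(Y_1),\dots,U(Y_N)$, where the
$\log Y_i$ are independent standard exponential variables. Fix $1\le k<n$. Let
the \emph{threshold} $S_j$ be the $(k+1)$th largest $Y$-value on machine $j$.
Write the $k$ larger values, in their original order of appearance, as
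$S_je^{E_{1j}},\dots,S_je^{E_{kj}}$. The joint density of
$(\log S_j,E_{1j},\dots,E_{kj})$ on $(0,\infty)^{k+1}$ is proportional to
$$
(1-e^{-s})^{n-k-1}e^{-(k+1)s}\,e^{-x_1}\cdots e^{-x_k}.
$$
So the $km$ variables $E_{ij}$ are i.i.d.\ standard exponential and independent
of the thresholds, and $1/S_j$ has the $\mathrm{Beta}(k+1,n-k)$ law. Since $U$
is nondecreasing,
\begin{equation}\label{rep}
R_k^{(\alpha)}=\frac1{km}\sum_{i,j}Z_{ij}^{\alpha},\qquad
Z_{ij}=\log U(S_je^{E_{ij}})-\log U(S_j).
\end{equation}
The noise and the bias in these statistics are described by
$$
\xi_k^{(\alpha)}=\frac1{km}\sum_{i,j}\left(\frac{E_{ij}^\alpha}{\alpha!}-1\right)
\qquad\text{and}\qquad
b_k=\frac1{\gamma\rho\,m}\sum_{j=1}^m A(S_j).
$$
By Chebyshev's inequality, $\xi_k^{(\alpha)}=O_P\{(km)^{-1/2}\}$. The variables
$S_j$ and $E_{ij}$ depend on $k$, and no independence between different values
of $k$ is used. Statistics may be given arbitrary values where their formulas
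are undefined; the proofs show that this happens with probability tending to
zero.

\section{Main results}

\subsection{Estimating the second order parameter}

Both theorems follow from one expansion. Put $q=1/(1-\rho)\in(0,1)$.

\begin{prop}\label{expansion}
Assume \eqref{third}, and let $k=k(N)\ge1$ satisfy $k/n\to0$ and
$\sqrt{km}\,W(n/k)=O(1)$. Then, for $\alpha=1,2,3$,
\begin{equation}\label{exp}
\frac{R_k^{(\alpha)}}{\alpha!\,\gamma^\alpha}
=1+\xi_k^{(\alpha)}+(q^\alpha-1)\,b_k+O_P(\varepsilon_k),
\qquad \varepsilon_k=W(n/k)+\frac1{km}.
\end{equation}
\end{prop}

For a tuning parameter $\tau\ge0$, \citet{clzB} estimate $\rho$ by
$$
\hat\rho_{k,\tau}=-3\left|\frac{T_{k,\tau}-1}{T_{k,\tau}-3}\right|,\qquad
T_{k,\tau}=\frac{(R_k^{(1)})^\tau-(R_k^{(2)}/2)^{\tau/2}}
{(R_k^{(2)}/2)^{\tau/2}-(R_k^{(3)}/6)^{\tau/3}},
$$
where $T_{k,0}$ is the limit as $\tau\downarrow0$.

\begin{theorem}\label{thmrho}
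Under \eqref{third} and \eqref{krho}, for every $\tau\ge0$,
$$
\sqrt{k_\rho m}\,A(n/k_\rho)\,(\hat\rho_{k_\rho,\tau}-\rho)=O_P(1).
$$
\end{theorem}

\subsection{Estimating the extreme value index}

The asymptotically unbiased distributed estimator of \citet{clzB} is
$$
\tilde\gamma_{k_n,k_\rho,\tau}=R_{k_n}^{(1)}
-\frac{1-\hat\rho_{k_\rho,\tau}}{\hat\rho_{k_\rho,\tau}}\cdot
\frac{R_{k_n}^{(2)}-2(R_{k_n}^{(1)})^2}{2R_{k_n}^{(1)}}.
$$

\begin{theorem}\label{thmgamma}
Under \eqref{third}, \eqref{krho} and \eqref{kn}, for every $\tau\ge0$,
$$
\sqrt{k_nm}\,(\tilde\gamma_{k_n,k_\rho,\tau}-\gamma)\stackrel{d}{\to}
N\left[0,\gamma^2\left\{1+(\rho^{-1}-1)^2\right\}\right].
$$
\end{theorem}

\begin{remark}
These statements contain Theorems~1 and~2 of \citet{clzB}. That paper assumes
the first three parts of \eqref{krho}, and that $\sqrt{k_\rho m}A^2(n/k_\rho)$
and $\sqrt{k_\rho m}A(n/k_\rho)B(n/k_\rho)$ have finite limits, which gives the
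fourth. It assumes $m\to\infty$ and $k_n/k_\rho\to0$, which give \eqref{kn}.
Its conditions $n/\log m\to\infty$, $\sqrt{k_nm}A(n/k_n)\to\infty$ and
$\sqrt{k_nm}W(n/k_n)\to0$ need not be imposed.
\end{remark}

\begin{remark}
The case $m=1$ is allowed, so the same proof gives the limit law of the oracle
estimator. Expansion \eqref{exp} also explains the oracle property. The law of
the noise depends on $k$ and $m$ only through $km$. The splitting of the data
affects the leading terms only through $b_k$, which the correction removes.
\end{remark}

\section{Discussion}

\citet{clzB} also consider unequal sample sizes $n_j$, all of the same order.
Machine $j$ then uses $k_j\ge1$ exceedances with $k_j/n_j=k/n$, where $k$ and
$n$ are the averages of the $k_j$ and the $n_j$, and it receives weight
$k_j/(km)$. Our proof of Theorem~\ref{thmgamma} covers this setting even when
the $n_j$ have different orders. Indeed, \eqref{rep} is still a plain average
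of $km$ terms, and every average over machines is taken with the weights
$k_j/(km)$. The law of $S_j$ enters only through the bounds \eqref{moments}
below, which hold machine by machine. The second of these bounds is needed only
for estimating $\rho$, where every machine uses at least
$k_\rho/k_n\to\infty$ exceedances.

\appendix
\section{Proofs}

\subsection{Preliminary}

It is standard that \eqref{third} makes $|A|$ and $|AB|$ regularly varying with
indices $\rho$ and $\rho+\tilde\rho$. To check this, put
$\Delta(t)=\log U(2t)-\log U(t)-\gamma\log2$. Condition \eqref{third} at $x$,
$2x$ and $4x$ gives $\Delta(tx)\sim cx^\rho A(t)$ and
$\Delta(2tx)-2^\rho\Delta(tx)\sim c'x^{\rho+\tilde\rho}A(t)B(t)$ with constants
$c,c'>0$; now compare $(t,x)$ with $(tx,1)$. It follows that $W$ is regularly
varying with index in $[2\rho,\rho]$.

Potter's bounds \citep[Theorem~1.5.6]{bgt} state that if $w>0$ is regularly
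varying with index $\beta$ and $\delta>0$, then
$w(u)/w(t)\le2\max\{(u/t)^{\beta+\delta},(u/t)^{\beta-\delta}\}$ for all large
$t$ and $u$. Fix $\delta=|\rho|/2$ and an integer $p>4|\rho|$. We can then
choose $t_0$ so that
\begin{equation}\label{potter}
\frac{w(u)}{w(t)}\le2\max\left\{(t/u)^{\delta},(t/u)^{p}\right\}
\qquad\text{for } t,u\ge t_0 \text{ and } w\in\{|A|,W\},
\end{equation}
and so that on $[t_0,\infty)$ we have $U>0$, $W\le|A|\le1$ and $A$ of constant
sign.

The first lemma is a weak form of \citet[Theorem~B.3.10]{hf}. We prove it
directly, borrowing the use of overlapping sets of large measure from the
classical proof of the uniform convergence theorem \citep[Section~1.2]{bgt}.
Let $\psi(x)=(e^{\rho x}-1)/\rho$, which is bounded on $[0,\infty)$.

\begin{lemma}\label{uniform}
Assume \eqref{third}. If $t_0$ is large enough, then for all $t\ge t_0$ and
$x\ge0$,
$$
|\log U(te^x)-\log U(t)-\gamma x-A(t)\psi(x)|\le CW(t).
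$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{uniform}]
Put $f(s)=\log U(e^s)-\gamma s$ and $f_s(v)=f(s)+A(e^s)\psi(v-s)$. We must
bound $|f(v)-f_s(v)|$ for $v\ge s$. Let $K=1+\max_{-4\le x\le0}|H(e^x)|$. By
\eqref{third}, for each $x\in[-4,0]$ the indicator of
$|f(s+x)-f_s(s+x)|>KW(e^s)$ tends to zero as $s\to\infty$. By bounded
convergence, for all large $s$ we have $|f-f_s|\le KW(e^s)$ on $[s-4,s]$
outside a set of measure less than $1/2$.

Let $s$ be large, let $s\le u\le s+1$, and put $d=f_u-f_s$. The exceptional
sets for $s$ and $u$ cannot together cover a unit interval, and
$W(e^u)\le2W(e^s)$ by \eqref{potter}. Hence $|d|\le3KW(e^s)$ at some
$v_1\in[s-3,s-2]$ and at some $v_2\in[s-1,s]$. Since $d$ has the form
$d(v)=a_0+a_1e^{\rho v}$, for $v\ge v_2$ we have
$$
|d(v)-d(v_2)|\le|a_1|e^{\rho v_2}\le\frac{|d(v_1)-d(v_2)|}{e^{-\rho}-1}.
$$
Thus $|f_u-f_s|\le CW(e^s)$ on all of $[s,\infty)$. Now take $v\ge s$, note
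that $f(v)=f_v(v)$, and telescope along $s,s+1,\dots,s+\lfloor v-s\rfloor,v$.
By \eqref{potter},
$$
|f(v)-f_s(v)|\le C\sum_{i\ge0}W(e^{s+i})\le2CW(e^s)\sum_{i\ge0}e^{-\delta i},
$$
which proves the lemma.
\end{proof}

\begin{lemma}\label{thresholds}
Under the assumptions of Proposition~\ref{expansion}, the event
$\mathcal F=\{\min_jS_j\ge t_0\}$ has probability tending to one, and
$$
b_k=O_P\{|A(n/k)|\},\qquad
\overline W:=\frac1m\sum_{j=1}^mW(S_j)=O_P\{W(n/k)\}.
$$
If $k\to\infty$, then also $1/b_k=O_P\{1/|A(n/k)|\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{thresholds}]
Let $V_j=n/(kS_j)$. The moments of the beta law give
\begin{equation}\label{moments}
\E V_j^{p}=\frac{n^p}{k^p}\prod_{i=1}^p\frac{k+i}{n+i}\le(p+1)!,
\qquad
\E V_j^{-p}=\frac{k^p}{n^p}\prod_{i=0}^{p-1}\frac{n-i}{k-i}\le2^p,
\end{equation}
the latter for $k\ge2p$. We have $mA^4(n/k)\le kmW^2(n/k)=O(1)$, and
$t^{-p}=o\{A^4(t)\}$ because $p>4|\rho|$. Markov's inequality therefore gives
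$$
\Prob(\mathcal F^c)\le m\,t_0^p\,\E S_1^{-p}\le Cm(k/n)^p\to0.
$$
On $\mathcal F$, for large $N$ and $w\in\{|A|,W\}$, \eqref{potter} yields
$$
\frac{w(S_j)}{w(n/k)}\le2(1+V_j^p),\qquad
\frac{w(n/k)}{w(S_j)}\le2(1+V_j^{-p}).
$$
Average over $j$ and apply Markov's inequality with \eqref{moments}. The first
inequality gives the bounds on $b_k$ and $\overline W$. The second gives the
bound on $1/b_k$, since the constant sign of $A$ and Jensen's inequality imply
$1/|b_k|\le\gamma|\rho|\,m^{-1}\sum_j1/|A(S_j)|$ on $\mathcal F$.
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Proposition \ref{expansion}]
Condition on the thresholds and work on $\mathcal F$. By Lemma~\ref{uniform},
$$
|Z_{ij}-\gamma E_{ij}-A(S_j)\psi(E_{ij})|\le CW(S_j).
$$
Since $\psi(E_{ij})$ is bounded and $A^2\le W\le|A|\le1$, the binomial formula
gives, for $\alpha=1,2,3$,
$$
\frac{Z_{ij}^\alpha}{\alpha!\,\gamma^\alpha}
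=\frac{E_{ij}^\alpha}{\alpha!}
+\frac{A(S_j)}{\gamma\rho}\cdot
\frac{E_{ij}^{\alpha-1}(e^{\rho E_{ij}}-1)}{(\alpha-1)!}+r_{ij},
\qquad |r_{ij}|\le C(1+E_{ij}^2)W(S_j).
$$
Average over $i$ and $j$. The first term gives $1+\xi_k^{(\alpha)}$. The second
terms are conditionally independent, and
$\E(E_{ij}^{\alpha-1}e^{\rho E_{ij}})=(\alpha-1)!\,q^\alpha$. So their average
has conditional mean $(q^\alpha-1)b_k$ and conditional variance at most
$C\overline W/(km)$. The average of the $|r_{ij}|$ has conditional mean at most
$C\overline W$. The absolute error in \eqref{exp} thus has conditional mean at
most
$$
C\sqrt{\overline W/(km)}+C\overline W\le2C\left\{\overline W+1/(km)\right\}.
$$
The conditional Markov inequality and Lemma~\ref{thresholds} complete the proof.
\end{proof}

Both $(\xi_k^{(\alpha)})^2$ and $b_k^2$ are $O_P(\varepsilon_k)$, and
$\varepsilon_k\to0$ when $km\to\infty$. In that case Taylor's formula allows us
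to linearize any smooth function of the three left-hand sides of \eqref{exp} at
$(1,1,1)$, with error $O_P(\varepsilon_k)$. We do so in both proofs below.

\begin{proof}[Proof of Theorem \ref{thmrho}]
Take $k=k_\rho$. By \eqref{krho}, $\varepsilon_k=O\{(km)^{-1/2}\}$ and
$\eta:=1/\{\sqrt{km}\,|A(n/k)|\}\to0$. Let $\phi(y)=(y^\tau-1)/\tau$, with
$\phi=\log$ if $\tau=0$. Then
$$
T_{k,\tau}=\frac{G_1-G_2}{G_2-G_3},\qquad\text{where }
G_\alpha=\phi\left\{\gamma^{-1}(R_k^{(\alpha)}/\alpha!)^{1/\alpha}\right\}.
$$
With $c_\alpha=(q^\alpha-1)/\alpha$, linearization gives
$G_\alpha=c_\alpha b_k+O_P\{(km)^{-1/2}\}$. Hence
$G_\alpha/b_k=c_\alpha+O_P(\eta)$ by Lemma~\ref{thresholds}. Since
$$
c_1-c_2=-\tfrac12(1-q)^2,\qquad c_2-c_3=-\tfrac16(1-q)^2(1+2q)\ne0,
$$
we obtain $T_{k,\tau}=3/(1+2q)+O_P(\eta)$. The map
$T\mapsto-3|(T-1)/(T-3)|$ is smooth near $3/(1+2q)\in(1,3)$, and its value at
that point is $1-1/q=\rho$. Therefore $\hat\rho_{k,\tau}-\rho=O_P(\eta)$.
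\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgamma}]
Take $k=k_n$. Since $k/k_\rho\to0$, \eqref{potter} gives
$w(n/k)\le2w(n/k_\rho)$ for large $N$, and so
\begin{equation}\label{compare}
\sqrt{km}\,w(n/k)=o\left\{\sqrt{k_\rho m}\,w(n/k_\rho)\right\},
\qquad w\in\{|A|,W\}.
\end{equation}
The case $w=W$ shows that Proposition~\ref{expansion} applies and that
$\sqrt{km}\,\varepsilon_k\to0$. Linearization gives
$$
\frac{R_k^{(2)}-2(R_k^{(1)})^2}{2\gamma R_k^{(1)}}
=\xi_k^{(2)}-2\xi_k^{(1)}+(q-1)^2b_k+O_P(\varepsilon_k).
$$
Put $\kappa=1/\rho-1=1/(q-1)$ and $\hat\kappa=1/\hat\rho_{k_\rho,\tau}-1$. By
Theorem~\ref{thmrho}, $\hat\kappa-\kappa=O_P(\eta)$, where
$\eta=1/\{\sqrt{k_\rho m}\,|A(n/k_\rho)|\}\to0$. Subtracting $\hat\kappa$ times
the last display from \eqref{exp} with $\alpha=1$, we get
$$
\frac{\tilde\gamma_{k_n,k_\rho,\tau}}{\gamma}-1
=\xi_k^{(1)}-\hat\kappa\left(\xi_k^{(2)}-2\xi_k^{(1)}\right)
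+(\kappa-\hat\kappa)(q-1)^2b_k+O_P(\varepsilon_k).
$$
By Lemma~\ref{thresholds}, the term containing $b_k$ is
$O_P\{\eta|A(n/k)|\}$. This is $o_P\{(km)^{-1/2}\}$ by \eqref{compare} with
$w=|A|$. Consequently,
$$
\sqrt{km}\,(\tilde\gamma_{k_n,k_\rho,\tau}-\gamma)
=\frac{\gamma}{\sqrt{km}}\sum_{i,j}
\left\{(E_{ij}-1)-\kappa\left(\tfrac12E_{ij}^2-2E_{ij}+1\right)\right\}+o_P(1).
$$
From $\E E_{ij}^r=r!$, the two polynomials in round brackets have mean zero and
variance one, and they are uncorrelated. The $km$ summands are thus i.i.d.\
with mean zero and variance $1+\kappa^2$, and their law does not depend on $N$.
Since $km\to\infty$, the classical central limit theorem gives the result.
\end{proof}

\end{document}
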